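# How Many Modes Can Unequal Variances Add to a Gaussian Mixture with Bounded Means?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum number of modes of a mixture of unit-variance Gaussian densities with means in $[-A,A]$ is of order $A^2$. Kashyap and Krishnapur asked whether unequal variances allow more. We prescribe the law of the variance $V$, subject to $\mathbb E V^{-1/2}<\infty$, and show that the maximum grows faster than $A^2$ exactly when $V$ is not bounded away from zero. In that case, if $-\log\mathbb E e^{-V\xi^2/2}$ is regularly varying, we show that the least $A$ allowing $n$ modes either stays bounded or obeys an explicit asymptotic formula. In particular, for location mixtures of the standard symmetric $\alpha$-stable density, the maximum number of modes is asymptotic to an explicit multiple of $A^{\alpha/(\alpha-1)}$ when $1<\alpha<2$. It is $\Theta(e^{\pi A/2})$ when $\alpha=1$. When $\alpha<1$, a fixed, sufficiently large $A$ allows arbitrarily many modes.

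## 1. Introduction

When an input $X\in[-A,A]$ is sent through the channel $Y=X+Z$, with $Z$ an independent standard Gaussian, the output density is a Gaussian mixture with bounded means. Dytso, Yagli, Poor and Shamai [4] bounded the number of mass points of the capacity-achieving input by showing that such a density has $O(A^2)$ modes (local maxima). Kashyap and Krishnapur [6] showed that this order is attained by equally weighted, equally spaced means. Polyanskiy and Wu [13, Section 5.4] attained it with a sinusoidal mixing density.

At the end of [6], the authors ask whether heteroscedastic mixtures can have more modes, even in one dimension. The variances must be constrained for this question to have content, since a mixture made only of very narrow components can have any number of modes. We prescribe their distribution, which amounts to studying the channel
$$Y=X+\sqrt V\,Z$$
with a random noise power $V$. Noise of this form includes the Student and symmetric stable laws.

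Other work on heteroscedastic mixtures bounds the number of modes in terms of the number of components, or proves that it is finite; see [1], [2], [11], [12]. Kemperman [7] gives criteria for all mixtures of a given family to have a limited number of modal intervals. We know of no earlier result that determines the dependence on $A$ in the setting below.

Let $\varphi_v$ be the centred Gaussian density of variance $v$. Throughout, $\nu$ is a probability measure on $(0,\infty)$ with $\int v^{-1/2}d\nu(v)<\infty$, so that the noise density $k=\int\varphi_v\,d\nu(v)$ is bounded and continuous. Let $\mathsf m_\nu(A)$ be the supremum of the number of modes of the finite convex combinations
$$f(x)=\sum_i\mu_i\,k(x-t_i),\qquad |t_i|\le A. \tag{1}$$
Here the mean and the variance of a Gaussian component are independent. Let $\mathsf m^*_\nu(A)$ be the supremum over the larger class
$$f(x)=\mathbb E\,\varphi_V(x-X),\qquad |X|\le A,\quad V\sim\nu, \tag{2}$$
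in which $X$ and $V$ may have any joint distribution. The amplitudes needed for $n$ modes are
$$R_\nu(n)=\inf\{A>0:\mathsf m_\nu(A)\ge n\},\qquad R^*_\nu(n)=\inf\{A>0:\mathsf m^*_\nu(A)\ge n\}.$$
Clearly $R^*_\nu(n)\le R_\nu(n)$.

Our answers are in terms of the characteristic function of the noise. Write
$$\hat k(\xi)=\int k(x)e^{-i\xi x}dx=\mathbb E\,e^{-V\xi^2/2}=e^{-Q(\xi)}.$$
On $[0,\infty)$, the function $Q$ increases strictly from $0$ to $\infty$. Denote its inverse by $a(\cdot)$, and set
$$S(n)=\sum_{1\le j\le n}\frac1{a(j)}.$$
Thus $a(j)$ is the frequency at which $\hat k$ has fallen to $e^{-j}$. Our first result answers the question of [6] for every such $\nu$.

**Proposition 1.** *There is a constant $A_0(\nu)$ such that $R_\nu(n)\le5S(n)+A_0(\nu)$ for all $n\ge1$. Moreover:*

*(a) If $0\in\operatorname{supp}\nu$, then $\mathsf m_\nu(A)/A^2\to\infty$ as $A\to\infty$.*

*(b) If $S(\infty)<\infty$, or equivalently $\int_1^\infty Q(\xi)\xi^{-2}d\xi<\infty$, then $\mathsf m_\nu(A)=\infty$ for all sufficiently large $A$.*

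*(c) If $\nu$ is supported in $[v_0,\infty)$ with $v_0>0$, then $\mathsf m^*_\nu(A)\le C(1+A^2/v_0)$ for an absolute constant $C$.*

Recall that $Q$ is regularly varying of index $\alpha$ if $Q(r\xi)/Q(\xi)\to r^\alpha$ as $\xi\to\infty$, for each $r>0$. The index is at most $2$, and indices below $1$ fall under (b). Our main result treats all regularly varying cases not covered by (b) or (c). Below, $B$ is the beta function.

**Proposition 2.** *Suppose that $Q$ is regularly varying of index $\alpha\in[1,2]$, that $S(\infty)=\infty$, and that $0\in\operatorname{supp}\nu$. Then, as $n\to\infty$,*
$$R_\nu(n)\sim R^*_\nu(n)\sim 2\beta^{-1/\alpha}S(n),\qquad\text{where }\ \beta=B\!\left(\tfrac\alpha2,\tfrac12\right).$$

The second hypothesis is automatic for $\alpha>1$, and the third for $\alpha<2$. To first order, then, nothing is gained by letting the variance of a component depend on its mean.

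For stable noise, $Q(\xi)=|\xi|^\alpha$, and inverting the formula gives
$$\mathsf m_\nu(A)\sim\mathsf m_\nu^*(A)\sim\beta^{1/(\alpha-1)}\left(\frac{(\alpha-1)A}{2\alpha}\right)^{\alpha/(\alpha-1)},\qquad 1<\alpha<2.$$
Every power of $A$ above the second therefore occurs.

For $\alpha=1$, the constant in Proposition 2 is $2/\pi$. Student noise with $d$ degrees of freedom has $Q(\xi)\sim\sqrt d\,\xi$, so that $\log\mathsf m_\nu(A)\sim\pi A/(2\sqrt d)$. For $d=1$ we can be more precise.

**Proposition 3.** *For the Cauchy density $k(x)=1/(\pi(1+x^2))$, there are constants $c,C>0$ such that*
$$c\,e^{\pi A/2}\le\mathsf m_\nu(A)\le C\,e^{\pi A/2}\qquad\text{for all }A>0.$$

The same range of growth rates occurs for mixtures of finitely many Gaussians; see Section 5.

**Remark 1.** The argument in [6] compares the ripple of an infinite lattice of components with the error made in truncating it. For stable noise with $\alpha<2$ and lattice spacing $h$, the relative size of the ripple is about $e^{-(2\pi/h)^\alpha}$, while the truncation error decays only as a power of $A$. That comparison yields about $A(\log A)^{1/\alpha}$ modes, so a different construction is needed here.

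### *A sketch of the proofs*

We ask the mixture to rise and fall $n$ times in a tiny neighbourhood of the origin. If no mixture does so, a separating hyperplane produces a polynomial $p$ of degree at most $2n$, with $|p|\le e^Q$ on $\mathbb R$, such that $p(-i\,d/dx)k$ has substantial mass outside $[-A,A]$. We exclude this by a contour shift. The relevant property of Gaussian scale mixtures is that $Q(\sqrt\lambda)$ is concave in $\lambda$, which lets a single integral control the growth of $p$ away from the real axis.

In the other direction, many modes force $f'$ to be extremely small somewhere. This smallness spreads to the outside of $[-A,A]$, where all components slope the same way and cannot cancel.

Several ingredients are borrowed. The hyperplane argument is standard in the theory of moments. The rates $n^{1-1/\alpha}$, $\log n$ and $1$ are familiar from Markov–Bernstein inequalities for the weights $e^{-|\xi|^\alpha}$ [8], [10]. The function $U$ in Section 3.1 comes from the Ullman equilibrium measure of the Mhaskar–Saff–Rakhmanov theory [14]. Jensen's formula is used to count modes in [4] and [13]. Section 3.3 is in the tradition of the zero estimates of Hirschman [5] and Bang (see [9]) for quasianalytic functions.

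## 2. Proof of Proposition 1

Let $D=-i\,d/dx$. Let $\mathcal P_n$ be the set of complex polynomials $p$ of degree at most $2n$ that satisfy $|p|\le e^Q$ on $\mathbb R$. By scaling, $|\varphi_v^{(j)}(t)|\le C_j|t|^{-j-1}$ uniformly in $v$. Hence $k$ may be differentiated under the integral sign away from $0$, and its derivatives obey the same bounds.

**Lemma 4.** *Let $A>0$. If $\int_{|t|>A}|p(D)k(t)|\,dt<\frac12$ for every $p\in\mathcal P_n$, then there are a mixture $f$ of the form (1) and points $x_0<\dots<x_{2n}$ such that*
$$f(x_0)<f(x_1)>f(x_2)<\cdots<f(x_{2n-1})>f(x_{2n}). \tag{3}$$
*In particular, $\mathsf m_\nu(A)\ge n$.*

*Proof.* For $h>0$, put $x_j=jh$ and consider the curve
$$\gamma_h(t)=\big(k(t-x_j)-k(t-x_{j-1})\big)_{j=1}^{2n}\in\mathbb R^{2n}.$$
Suppose that, for some $h$, the origin is interior to the convex hull of $\gamma_h([-A,A])$. Then a small positive multiple of $(1,-1,\dots,1,-1)$ is a finite convex combination of points of this curve. As $k$ is even, the corresponding mixture satisfies (3).

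Suppose instead that this fails for every $h$. Then there is a nonzero $c_h\in\mathbb R^{2n}$ such that $F_h=\langle c_h,\gamma_h\rangle$ is nonnegative on $[-A,A]$. Since $\int_{\mathbb R}F_h=0$, we have
$$\int_{\mathbb R}|F_h|\le2\int_{|t|>A}|F_h|.$$
Write $F_h=q_h(\Delta_h)k$, where $\Delta_hk(t)=(k(t)-k(t-h))/(ih)$ and $q_h$ is a nonzero polynomial of degree at most $2n$. Rescale $c_h$ so that the largest coefficient of $q_h$ has modulus $1$. Taking Fourier transforms gives
$$\left|q_h\!\left(\frac{1-e^{-ih\xi}}{ih}\right)\right|e^{-Q(\xi)}\le2\int_{|t|>A}|q_h(\Delta_h)k|\qquad(\xi\in\mathbb R).$$

Let $h\to0$ along a sequence for which $q_h\to q\ne0$. By the derivative bounds, $\Delta_h^jk\to D^jk$ in $L^1(\{|t|>A\})$. Therefore $|q|e^{-Q}\le2I$, where $I=\int_{|t|>A}|q(D)k|$. In particular $I>0$. The polynomial $q/(2I)$ belongs to $\mathcal P_n$ and has tail integral exactly $\frac12$, a contradiction. ∎

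Call an even continuous function $P$ on $\mathbb R$ *admissible* if $0\le P\le Q$, the function $\lambda\mapsto P(\sqrt\lambda)$ is concave on $[0,\infty)$, and
$$\tau(P):=\frac2\pi\int_1^\infty\frac{P(s)}{s^2}\,ds<\infty.$$
Such a $P$ is nondecreasing on $[0,\infty)$. Note that $Q(\sqrt\lambda)=-\log\mathbb Ee^{-\lambda V/2}$ is itself concave, by Hölder's inequality.

**Lemma 5.** *If $P$ is admissible and $p$ is a polynomial with $|p|\le e^P$ on $\mathbb R$, then*
$$\log|p(x+iy)|\le P(x)+Q(1)+\tau(P)|y|.$$

*Proof.* A nonnegative concave function on $[0,\infty)$ is subadditive. Using first concavity and then subadditivity,
$$P(x+s)+P(x-s)\le2P\big(\sqrt{x^2+s^2}\big)\le2P(x)+2P(s).$$
For $y\neq0$, the value $\log|p(x+iy)|$ is at most the Poisson integral of $\log|p|$. Hence
$$\log|p(x+iy)|\le P(x)+\frac2\pi\int_0^\infty\frac{|y|P(s)}{s^2+y^2}\,ds.$$
The range $s\le1$ contributes at most $Q(1)$, and the range $s\ge1$ at most $\tau(P)|y|$. ∎

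**Lemma 6.** *For each $\theta\in(0,\frac12]$ there is an $A_1=A_1(\nu,\theta)>0$ with the following property. If $P$ is admissible and every $p\in\mathcal P_n$ satisfies $|p|\le e^P$ on $\mathbb R$, then the hypothesis of Lemma 4 holds whenever $A\ge(1+2\theta)\tau(P)+A_1$. In particular,*
$$R_\nu(n)\le(1+2\theta)\tau(P)+A_1.$$

*Proof.* Let $p\in\mathcal P_n$ and $\tau=\tau(P)$. In the formula
$$p(D)\varphi_v(t)=\frac1{2\pi}\int_{\mathbb R}p(\zeta)e^{-v\zeta^2/2+i\zeta t}\,d\zeta,$$
move the contour to $\zeta=x+iy$, where $y=y_v(x)=\max(\theta|x|,v^{-1/2})$. The Gaussian factor justifies this because $\theta<1$. On the new contour,
$$|d\zeta|\le2\,dx,\qquad \operatorname{Re}\zeta^2\ge(1-\theta^2)x^2-1/v.$$

For $|x|\ge1$, monotonicity gives $P(x)/|x|\le\int_{|x|}^\infty P(s)s^{-2}ds\le2\tau$. Thus $P(x)\le Q(1)+2\tau|x|$ for all $x$. Writing $P=(1-\theta^2)P+\theta^2P$, we obtain
$$P(x)\le(1-\theta^2)Q(x)+Q(1)+2\theta\tau y.$$

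Put $W_v(x)=e^{Q(x)-vx^2/2}$, so that $\int W_v(x)\,d\nu(v)=1$. By Lemma 5, the integrand has modulus at most
$$e^{2Q(1)+1/2}\,W_v(x)^{1-\theta^2}\,e^{-(t-(1+2\theta)\tau)y}.$$
Integrating over $t>A$ and over $v$ yields
$$\int_A^\infty|p(D)k|\le\frac{e^{2Q(1)+1/2}}{\pi}\iint W_v(x)^{1-\theta^2}\,\frac{e^{-A_1y_v(x)}}{y_v(x)}\,dx\,d\nu(v). \tag{4}$$

The right side does not depend on $p$, $P$ or $n$. It is finite for $A_1=1$. Indeed, when $|x|\le1$, the integrand is at most $e^{Q(1)}\sqrt v\,e^{-3vx^2/8}$, whose integral in $x$ is bounded independently of $v$. When $|x|>1$, its integral in $v$ is at most $\theta^{-1}e^{-\theta|x|}$, by Jensen's inequality.

By dominated convergence, the right side of (4) is less than $\frac14$ once $A_1$ is large. The range $t<-A$ is treated by replacing $p(\xi)$ with $p(-\xi)$. ∎

It remains to choose $P$. Let $G(z)=\log|z+\sqrt{z^2-1}|$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, extended by zero to $[-1,1]$.

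*Proof of Proposition 1.* Put $a=a(n)$. Each $p\in\mathcal P_n$ is bounded by $e^n$ on $[-a,a]$. The maximum principle then gives $\log|p(z)|\le n+2nG(z/a)$. Since $G(x)\le\frac12\log(1+4x^2)$ on $\mathbb R$, we may take
$$P(x)=\min\{Q(x),\ n+n\log(1+4x^2/a^2)\}.$$
Both entries of the minimum are concave in $x^2$. We have $\int_0^\infty s^{-2}\log(1+4s^2/a^2)\,ds=2\pi/a$, and
$$\int_1^\infty\frac{\min(Q(s),n)}{s^2}\,ds=\int_0^n\frac{du}{\max(1,a(u))}\le1+S(n). \tag{5}$$
So $P$ is admissible, with
$$\tau(P)\le\frac2\pi\big(1+S(n)\big)+\frac{4n}{a(n)}. \tag{6}$$
Since $n/a(n)\le S(n)$, Lemma 6 with $\theta=1/40$ proves the bound on $R_\nu(n)$.

Part (b) follows at once; the equivalence of its two conditions comes from the identity in (5).

For (a), note that $Q(\xi)\le v\xi^2/2-\log\nu((0,v])$ for every $v>0$. If $0\in\operatorname{supp}\nu$, this gives $Q(\xi)=o(\xi^2)$. Hence $S(n)=o(\sqrt n)$, and so $R_\nu(n)=o(\sqrt n)$.

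For (c), we adapt the argument of [4] and [13]. If $|t|\le A$, $v\ge v_0$ and $|z-2A|\le6A$, then
$$\frac{|\varphi_v'(z-t)|}{|\varphi_v'(2A-t)|}=\frac{|z-t|}{2A-t}\exp\frac{(2A-t)^2-\operatorname{Re}(z-t)^2}{2v}\le7e^{45A^2/(2v_0)}.$$
All the numbers $\varphi_v'(2A-t)$ are negative, so the same bound holds for $|f'(z)/f'(2A)|$. The real zeros of the entire function $f'$ lie in $[-A,A]$, hence within distance $3A$ of $2A$. By Jensen's formula, there are at most $(\log7+45A^2/(2v_0))/\log2$ of them. ∎

## 3. Proof of Proposition 2

Put $b(u)=u/a(u)$, and write $\alpha'=\alpha/(\alpha-1)$ when $\alpha>1$. We use the following standard facts on regular variation [3, Sections 1.2–1.5].

* The function $a$ is regularly varying of index $1/\alpha$. As $u\to\infty$, $Q(ra(u))/u\to r^\alpha$ uniformly for bounded $r\ge0$.
* (Potter's bound.) For fixed $\alpha_1<\alpha$ and all large $u$, we have $Q(ra(u))\ge0.9\,u\,r^{\alpha_1}$ for all $r\ge1$.
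* (Karamata's theorem.) If $\alpha>1$, then $S(n)\sim\alpha'b(n)$ and $\int_1^xQ(s)s^{-2}ds\sim Q(x)/((\alpha-1)x)$. If $\alpha=1$, then $b$ and $S$ are slowly varying, and $b(n)=o(S(n))$.
* A slowly varying function $L$ satisfies $L(u)=u^{o(1)}$, and $L(ru)/L(u)\to1$ uniformly for $r$ in compact subsets of $(0,\infty)$.

### 3.1. The upper bound on $R_\nu(n)$

For $\alpha=1$, the bound (6) reads $\tau(P)\le(2/\pi+o(1))S(n)$. Lemma 6 gives the result, since $\theta$ is arbitrary and $S(n)\to\infty$.

For $1<\alpha\le2$, we need a better choice of $P$. Define
$$U(z)=\int_0^1\alpha r^{\alpha-1}G(z/r)\,dr.$$
This function is continuous on $\mathbb C$, harmonic off $[-1,1]$, and equal to $\log|z|+O(1)$ near infinity. Using $G(x)=\operatorname{arccosh}|x|$ for real $|x|\ge1$ and integrating by parts, we find
$$U(x)=\frac\beta2|x|^\alpha\quad(-1\le x\le1),\qquad \frac2\pi\int_0^\infty\frac{U(x)}{x^2}\,dx=\int_0^1\alpha r^{\alpha-2}dr=\alpha'. \tag{7}$$

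The function $U(\sqrt\lambda)$ is concave on $[0,1]$, with left derivative $\alpha\beta/4$ at $1$. For $\lambda>1$ its derivative is
$$\int_0^1\frac{\alpha r^{\alpha-1}\,dr}{2\sqrt{\lambda(\lambda-r^2)}},$$
which is decreasing and tends to $\alpha\beta/4$ as $\lambda\downarrow1$. Hence $U(\sqrt\lambda)$ is concave on $[0,\infty)$.

Now take $a=a(\beta n)$, and put $\varepsilon_n=\sup_{0\le r\le1}|Q(ar)/n-\beta r^\alpha|$. Then $\varepsilon_n\to0$. For $p\in\mathcal P_n$, the function $\log|p(z)|-2nU(z/a)$ is at most $n\varepsilon_n$ on $[-a,a]$. Off this interval it is subharmonic and bounded above, so it is at most $n\varepsilon_n$ everywhere. We may therefore use the admissible function
$$P(x)=\min\{Q(x),\ 2nU(x/a)+n\varepsilon_n\}.$$

Split the integral defining $\tau(P)$ at $\delta a$, for fixed $\delta\in(0,1)$. Karamata's theorem and (7) give
$$\tau(P)\le\frac na\left(\frac{2\beta\delta^{\alpha-1}}{\pi(\alpha-1)}+2\alpha'+o(1)\right).$$
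Finally, $a\sim\beta^{1/\alpha}a(n)$, so $2\alpha'n/a\sim2\beta^{-1/\alpha}S(n)$. Since $\delta$ and $\theta$ are arbitrary, Lemma 6 yields
$$R_\nu(n)\le(2\beta^{-1/\alpha}+o(1))\,S(n).$$

### 3.2. The lower bound on $R^*_\nu(n)$ when $\alpha>1$

Let $f$ be of the form (2) with at least $n$ modes, and put $g=f'$. Then $g$ has at least $2n-1$ distinct zeros in $[-A,A]$. Beyond this, both this subsection and the next use only the estimates
$$|\hat g(\xi)|\le|\xi|e^{-Q(\xi)},\qquad |g(x)|\ge e^{-C_\nu x^2}\quad(|x|\ge A+1). \tag{8}$$
The first follows from $\hat f(\xi)=\mathbb Ee^{-i\xi X-V\xi^2/2}$. For the second, choose $0<v_1\le v_2$ with $\nu([v_1,v_2])\ge\frac12$. If $x\ge A+1$, then $1\le x-X\le2x$, and
$$-g(x)=\mathbb E\Big[\frac{x-X}V\varphi_V(x-X)\Big]\ge\frac{e^{-2x^2/v_1}}{2\sqrt{2\pi}\,v_2^{3/2}}.$$
Negative $x$ is treated in the same way. All error terms below are uniform in $f$ and $A$.

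We need Jensen's inequality in the strip $\Sigma=\{|\operatorname{Im}w|<\pi/2\}$.

**Lemma 7.** *Let $H$ be bounded and analytic in $\Sigma$. Suppose that $\limsup\log|H|\le h(\sigma)$ at the boundary points $\sigma\pm i\pi/2$, where $h$ is continuous and $|h|$ grows at most linearly. If $w_1,\dots,w_N$ are distinct real zeros of $H$, and $s$ is real with $H(s)\ne0$, then*
$$2\sum_je^{-|w_j-s|}\le\frac1\pi\int_{\mathbb R}\frac{h(\sigma)}{\cosh(\sigma-s)}\,d\sigma-\log|H(s)|.$$

*Proof.* The map $w\mapsto\tanh((w-s)/2)$ takes $\Sigma$ conformally onto the unit disc. Normalized arc length corresponds to $d\sigma/(2\pi\cosh(\sigma-s))$ on each boundary line. Apply Jensen's inequality in the disc, and use $\log\coth(x/2)\ge2e^{-x}$ for $x>0$. ∎

Write $a=a(n)$, $b=b(n)$ and $\Lambda(y)=\sup_{r\ge0}(r|y|-r^\alpha)$. By (8), $g$ extends to an entire function, and
$$|g(x+iby)|\le\frac{a^2}\pi\int_0^\infty r\,e^{nr|y|-Q(ar)}\,dr\le e^{n\Lambda(y)+o(n)}, \tag{9}$$
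uniformly for real $x$ and bounded $y$. The last step uses uniform convergence for bounded $r$, Potter's bound with $1<\alpha_1<\alpha$ for large $r$, and $\log a=o(n)$.

Fix $0<\rho<\beta^{1/\alpha}$, and define
$$\eta(\sigma)=\alpha\left(\frac\rho{\cosh\sigma}\right)^{\alpha-1},\qquad\Phi(w)=\frac1\pi\int_{\mathbb R}\eta(t)\tanh(w-t)\,dt.$$
The function $\Phi$ is analytic in $\Sigma$, and is odd and increasing on $\mathbb R$. The kernel
$$\frac1\pi\operatorname{Im}\tanh(x+iy)=\frac{\sin2y}{\pi(\cosh2x+\cos2y)}$$
has the sign of $y$, has integral $2y/\pi$ in $x$, and concentrates at $x=0$ as $|y|\to\pi/2$. So $\operatorname{Im}\Phi$ is bounded, with boundary values $\pm\eta(\sigma)$.

We also have $\Lambda(\eta(\sigma))=(\alpha-1)(\rho/\cosh\sigma)^\alpha$ and
$$\int_{\mathbb R}(\cosh\sigma)^{1-\alpha}d\sigma=B\!\left(\tfrac{\alpha-1}2,\tfrac12\right)=\frac{2\pi}{(\alpha-1)\beta}.$$
Consequently,
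$$\Phi(+\infty)=\frac{2\alpha'\rho^{\alpha-1}}\beta,\qquad\frac1\pi\int_{\mathbb R}\Lambda(\eta(\sigma))\cosh\sigma\,d\sigma=\frac{2\rho^\alpha}\beta<2. \tag{10}$$

Fix $s>0$, and suppose that $A+1\le b\,\Phi(s)$. Then $H(w)=g(b\,\Phi(w))$ has $2n-1$ distinct zeros $w_j\in(-s,s)$. By (9), Lemma 7 applies with $h=n\Lambda(\eta)+o(n)$. Since $0\in\operatorname{supp}\nu$, we have $b^2=nQ(a)/a^2=o(n)$. Thus (8) gives $-\log|H(\pm s)|\le o(n)$.

Add the inequalities of Lemma 7 at $s$ and at $-s$, using
$$e^{-|w_j-s|}+e^{-|w_j+s|}\ge2e^{-s},\qquad\frac1{\cosh(\sigma-s)}+\frac1{\cosh(\sigma+s)}\le4e^{-s}\cosh\sigma.$$
After division by $4e^{-s}$, we obtain
$$2n-1\le\frac{2\rho^\alpha}\beta\,n+o(n),$$
which is false for large $n$. Hence $R^*_\nu(n)\ge b(n)\Phi(s)-1$ for large $n$. Let $s\to\infty$ and $\rho\uparrow\beta^{1/\alpha}$. By (10) and $S(n)\sim\alpha'b(n)$,
$$\liminf_{n\to\infty}R^*_\nu(n)/S(n)\ge2\beta^{-1/\alpha}.$$

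### 3.3. The lower bound on $R^*_\nu(n)$ when $\alpha=1$

Now $g$ need not be analytic, so we approximate it by entire functions at a sequence of scales. Since $2/\pi<1$, we may assume that $A\le S(n)$.

*Step 1: $g$ is very small on some interval.* By (8) and Potter's bound with $\alpha_1=\frac12$, all large integers $M$ satisfy
$$\|g^{(M)}\|_\infty\le a(M)^{M+2}\Big(1+\int_1^\infty r^{M+1}e^{-0.9M\sqrt r}\,dr\Big)\le\big(C_1a(M)\big)^M,$$
where $C_1\ge1$ is an absolute constant. Put $\delta=1/(e^2C_1)$, and let $I(x,u)$ be the closed interval with centre $x$ and length $\delta b(u)$. If $g$ has $M$ zeros in $I(x,M)$, the remainder formula for polynomial interpolation gives
$$|g|\le\frac{(C_1a(M)\,\delta b(M))^M}{M!}\le e^{-M}\quad\text{on }I(x,M). \tag{11}$$

Let $M$ be the largest integer with $a(M)\le\delta n/(4S(n))$. Then $M\to\infty$ with $n$. Also $M<n$, because $S(n)\ge n/a(n)$. The interval $[-A,A]$ is covered by at most
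$$\frac{2A}{\delta b(M)}+1\le\frac n{2M}+1\le\frac{2n-1}M$$
intervals $I(x,M)$ with $|x|\le A$. One of them contains $M$ zeros of $g$. After a reflection if necessary, (11) holds with $x=x_0\in[0,A]$.

By the choice of $M$, for every fixed $\varepsilon\in(0,1)$,
$$S(n)-S(M)\le S(n)-S(\varepsilon n)+\frac{4\varepsilon}\delta S(n).$$
Since $S$ is slowly varying, it follows that $S(M)\sim S(n)$.

*Step 2: smallness spreads.* Put $d=\pi\delta/4$ and $c_1=2de^{-d}/\pi^2$. Fix $s>1$, and let $K=e^s/c_1>1$. We claim that, for all sufficiently large $u$ and all real $x$,
$$|g|\le e^{-u}\text{ on }I(x,u)\quad\Longrightarrow\quad|g(t)|\le e^{-u/K}\text{ for }|t-x|\le\tfrac2\pi s\,b(u). \tag{12}$$

Define the entire function
$$g_u(z)=\frac1{2\pi}\int_{|\xi|\le2a(u)}\hat g(\xi)e^{i\xi z}\,d\xi.$$
Since $0.9\sqrt2>1$, Potter's bound gives $|g-g_u|\le e^{-u}$ on $\mathbb R$ for large $u$. For $|\operatorname{Im}z|\le b(u)$, we have
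$$|g_u(z)|\le a(u)^2\int_0^2r\,e^{ur-Q(ra(u))}\,dr\le e^{u\varepsilon(u)},$$
where $0\le\varepsilon(u)\to0$. Thus $H(w)=g_u(x+2b(u)w/\pi)$ is bounded by $e^{u\varepsilon(u)}$ on $\overline\Sigma$. Under the hypothesis of (12), it is bounded by $2e^{-u}\le e^{-u/2}$ on $[-d,d]$.

Consider the Green potential
$$\omega(w)=\frac2{\pi^2}\int_{-d}^d\log\Big|\coth\frac{w-t}2\Big|\,dt.$$
It is bounded and continuous on $\overline\Sigma$, harmonic in $\Sigma\setminus[-d,d]$, and zero on $\partial\Sigma$. For real $w$,
$$4c_1e^{-|w|}\le\omega(w)\le1.$$
These two bounds follow from $\log\coth(|t|/2)\ge2e^{-|t|}$ and $\int_{\mathbb R}\log\coth(|t|/2)\,dt=\pi^2/2$, respectively.

The function $\log|H|+u\omega/2$ is subharmonic and bounded above in $\Sigma\setminus[-d,d]$. By the maximum principle, it is at most $u\varepsilon(u)$. Hence $\log|H|\le-2u/K+u\varepsilon(u)$ on $[-s,s]$. Together with $|g-g_u|\le e^{-u}$, this proves (12).

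*Step 3: iteration.* Set
$$u_i=MK^{-i},\qquad x_{i+1}=x_i+\tfrac2\pi(s-1)b(u_i),$$
and let $\ell$ be the first index with $u_\ell<S(n)^3$. Slow variation gives $S(S(n)^3)=o(S(n))$. Thus, for large $n$, we have $\ell\ge1$ and $u_\ell\ge S(n)^3/K$.

For large $n$, we also have $\delta b(u_{i+1})/2\le\frac2\pi b(u_i)$ for every $i<\ell$. So the conclusion of (12) at $(x_i,u_i)$ supplies its hypothesis at $(x_{i+1},u_{i+1})$. Starting from (11), we obtain
$$|g|\le e^{-S(n)^3/K}\quad\text{on }[x_0,x_\ell].$$
On the other hand, (8) gives $|g(A+1)|\ge e^{-C_\nu(S(n)+1)^2}$. Since $x_0\le A$, it follows that $A+1>x_\ell$ for large $n$.

Finally, uniformly in $i<\ell$,
$$S(u_i)-S(u_{i+1})=\sum_{u_{i+1}<j\le u_i}\frac{b(j)}j=(1+o(1))\,b(u_i)\log K.$$
Summing over $i$, and using $x_0\ge0$ and $S(M)-S(u_\ell)\sim S(n)$, we get
$$A+1\ge(1-o(1))\,\frac2\pi\cdot\frac{s-1}{s+\log(1/c_1)}\,S(n).$$
As $s$ is arbitrary, $\liminf R^*_\nu(n)/S(n)\ge2/\pi$. This completes the proof of Proposition 2. ∎

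## 4. Proof of Proposition 3

Here $Q(\xi)=|\xi|$, $a(n)=n$ and $S(n)\le1+\log n$.

We begin with the lower bound. Put $\tau=\frac2\pi\log n+6$. By (6) and Lemma 5, every $p\in\mathcal P_n$ satisfies $|p(iy)|\le e^{1+\tau|y|}$. For $t>0$, rotate each half of the Fourier integral onto the positive imaginary axis:
$$p(D)k(t)=\frac1{2\pi}\int_{\mathbb R}p(\xi)e^{-|\xi|+i\xi t}\,d\xi=\frac1\pi\int_0^\infty p(iy)\,e^{-ty}\sin y\,dy.$$
Since $|\sin y|\le y$, we get $|p(D)k(t)|\le e/(\pi(t-\tau)^2)$ for $t>\tau$. The symmetric estimate holds for $t<-\tau$. Hence
$$\int_{|t|>\tau+4}|p(D)k|\le\frac e{2\pi}<\frac12.$$
By Lemma 4, $\mathsf m_\nu(A)\ge n$ whenever $A\ge\frac2\pi\log n+10$. Together with $\mathsf m_\nu(A)\ge1$, this proves the lower bound.

For the upper bound, let $f$ be of the form (1) with at least $n$ modes, and put $g=f'$. After a reflection, $g$ has at least $n$ zeros in $[0,A]$. Define
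$$\Psi(w)=\frac{2w}\pi-\frac12\tanh\frac w2,\qquad H(w)=\frac{g(A+1+\Psi(w))}{g(A+1)}.$$
For $w=\sigma+iy\in\overline\Sigma$, we have $|\tanh(w/2)|\le1$ and $\operatorname{Im}\tanh(w/2)=\sin y/(\cosh\sigma+\cos y)$. Using $|\sin y|\ge2|y|/\pi$, we see that $z=\Psi(w)$ satisfies
$$|z|\le|\sigma|+2,\qquad1-|\operatorname{Im}z|\ge\frac1{4\cosh\sigma}.$$
The function $g$ is rational, vanishes at infinity, and has all its poles on the lines $\operatorname{Im}z=\pm1$. So $H$ is bounded and analytic on $\overline\Sigma$.

For $r\ge1$, we have $|r+z|\le r(1+|z|)$ and $|r\pm i|/|r+z\pm i|\le1+4|z|\cosh\sigma$. As $k'(x)=-2x/(\pi(1+x^2)^2)$, this gives
$$\frac{|k'(r+z)|}{|k'(r)|}\le(1+|z|)(1+4|z|\cosh\sigma)^4.$$
Apply this with $r=A+1-t_i$. All the values $k'(r)$ are negative, so $\log|H(w)|\le C(1+|\sigma|)$ with an absolute constant $C$.

The zeros of $g$ in $[0,A]$ give $n$ distinct real zeros of $H$, each of modulus at most $\frac\pi2(A+\frac32)$. Since $H(0)=1$, Lemma 7 with $s=0$ shows that $2n\,e^{-\pi(A+3/2)/2}$ is bounded by an absolute constant. ∎

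## 5. A Concluding Remark

The mixtures with superquadratically many modes constructed above use finitely many means but infinitely many variances. The latter is not essential. Suppose that $\nu$ is carried by $(0,1]$, and consider the *finite* Gaussian mixtures $\sum_i\mu_i\varphi_{v_i}(x-t_i)$ with
$$|t_i|\le A,\qquad v_i\le1,\qquad\sum_{i:\,v_i\le v}\mu_i\le\nu((0,v])\quad\text{for all }v>0.$$
The last condition limits the weight available to narrow components.

Rounding $V$ up to a multiple of $1/J$ turns a mixture (1) into a member of this class. The densities converge pointwise as the integer $J$ tends to infinity, so the strict inequalities (3) survive for large $J$. Conversely, every member of the class satisfies (8), because its variance is stochastically larger than $\nu$ and at most $1$. Thus the amplitude bound of Proposition 1, and the asymptotic formula of Proposition 2 under its stated hypotheses, hold for this class too.

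For example, take $\nu((0,v])=\exp(1-v^{-\kappa})$ for $0<v\le1$, with $\kappa>0$. Laplace's method gives $Q(\xi)\sim\min_{v>0}(v\xi^2/2+v^{-\kappa})$, which is regularly varying of index $2\kappa/(\kappa+1)$ and equals $\sqrt2\,\xi$ when $\kappa=1$. The supremum of the number of modes of these finite mixtures is therefore

* $\Theta(A^{2\kappa/(\kappa-1)})$ as $A\to\infty$, if $\kappa>1$;
* $\exp\big((\pi/\sqrt8+o(1))A\big)$, if $\kappa=1$;
* infinite for all large $A$, if $\kappa<1$.

When the variances are bounded away from zero, Proposition 1 shows that the order of growth is $A^2$. Our argument does not determine the leading constant in that case, because Section 3.2 uses $b(n)^2=o(n)$.
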